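\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\Tr}{\mathcal{P}}
\newcommand{\Rmax}{R_{\mathrm{max}}}
\newcommand{\Vmax}{V_{\mathrm{max}}}
\newcommand{\dstar}{d^{\pi_*}}
\newcommand{\doff}{d^{\mathrm{off}}}
\newcommand{\jperf}{J_{\mathrm{Perf}}}
\newcommand{\jbc}{J_{\mathrm{BC},\phi}}
\newcommand{\jr}{J_{\mathrm{R}}}
\newcommand{\jt}{J_{\mathrm{T}}}
\newcommand{\ert}{\epsilon_{\mathrm{R},\mathrm{T}}}
\newcommand{\ebc}{\epsilon_{\mathrm{BC}}}
\newcommand{\Diff}{\mathrm{PerfDiff}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dchi}{D_{\chi^2}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Representation Learning Bound\\ for Imitation with One Bellman Backup}
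\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imitation learning, a state representation that predicts rewards and transitions may still merge states in which the target policy acts differently. Nachum and Yang (2021) proved that behavioral cloning on such a representation nevertheless matches the target's performance, up to an offline prediction error and a cloning error. Their proof compares visitation distributions through five lemmas and tracks rewards and transitions separately. In this work, we prove the same theorem in about half a page. Backing up the learner's true value function once through the learned model gives a single bounded function of the representation and the action, and the theorem follows by adding and subtracting this function. The argument needs no extra assumptions, and it improves the factor $|A|$ in the offline term to $\sqrt{2|A|}$, where $A$ is the action set. The bounds for log-linear policies and for finitely many demonstrations follow by changing only its last step.
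\end{abstract}

\section{Introduction}

Behavioral cloning (BC) fits a policy to demonstrations of a target policy by maximum likelihood. When demonstrations are scarce and other experience is plentiful, one can use that experience to learn a compact state representation, and then clone on top of it. The risk is \emph{aliasing}: the representation is learned without reference to the target, so it may discard information on which the target's actions depend.

The main theorem of Nachum and Yang~\cite[Theorem~2]{nachum2021} says that aliasing is harmless if the representation predicts rewards and next states. It allows an arbitrary target and imperfect predictions, and it measures prediction error only on average over offline data. The proof bounds the performance difference by a reward discrepancy and a transition discrepancy. It then moves each of them to the learned model, to the latent space, and to the offline distribution. Is there a more direct reason for the theorem?

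In this work, we give one. The performance difference is, up to normalization, the average difference between the values of two actions, the target's and the learner's, taken at the same state. An action's value depends on the state only through the reward and the law of the next state, which are the two things the representation predicts. Up to prediction error, then, only the joint law of the \emph{representation and the action} matters. This is the law that BC fits.

We turn this observation into a proof using a telescoping sum and the Pinsker, Cauchy--Schwarz and triangle inequalities. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it uses no result of~\cite{nachum2021}. We then recover the two companion theorems of that paper, with a necessary correction to one norm in the log-linear case.

\section{Related Work}

The setting and the theorem are due to Nachum and Yang~\cite{nachum2021}, and theirs is the only earlier proof that we know. TRAIL~\cite{yang2022} proves an analogue for action representations, with the same change-of-measure lemma and the same linear dependence on $|A|$. Later work uses factored dynamics models in other imitation algorithms~\cite{ren2023,ma2025}.

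Our tools come from value-based analyses. We start from the performance difference lemma of Kakade and Langford~\cite{kakade2002}. Swamy et al.~\cite{swamy2021} and Moulin, Neu and Viano~\cite{moulin2025} apply it to imitation in the direction that we use, with the learner's values on the target's states. The latter work is the closest in spirit: it shows that the target need not be representable if the learner's action values are. It assumes realizable action values and analyzes a saddle-point algorithm, whereas the theorem here concerns maximum likelihood and an inexact model. Viano et al.~\cite{viano2026} show that realizing only the target's values does not suffice offline.

The other steps also have precedents. Agarwal et al.~\cite[Section~6.2]{agarwal2021} replace an action-value function by an approximation and pay $\sqrt{|A|}$ times its root-mean-square error under uniform actions. Judging a model by its Bellman backups is the idea of value-aware model learning~\cite{farahmand2017,grimm2020}, and the linearity of backups in linear models is standard~\cite{jin2020}. Our contribution is to show that these ideas, applied to one well-chosen function, replace the chain of lemmas in~\cite{nachum2021} and sharpen its conclusion.

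\section{Background}

We keep the setting and notation of~\cite{nachum2021}.

\paragraph{MDP Notation}
An MDP has states $S$, a finite action set $A$, rewards $\Rew:S\times A\to[-\Rmax,\Rmax]$, transitions $\Tr:S\times A\to\Delta(S)$, an initial distribution $\mu$, and a discount $\gamma\in[0,1)$. All maps are measurable, and $S$ need not be countable. A policy $\pi:S\to\Delta(A)$ has performance and visitation distribution
\[
\jperf(\pi):=\E_\pi\Big[\sum_{t\ge0}\gamma^t\Rew(s_t,a_t)\Big],\qquad
d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi[s_t\in\cdot\,].
\]
Its value $V^\pi(s)$ is its performance when started at $s$, so that $|V^\pi|\le\Vmax:=\Rmax/(1-\gamma)$. Its action value is $Q^\pi(s,b):=\Rew(s,b)+\gamma\,\E_{s'\sim\Tr(s,b)}[V^\pi(s')]$.

\paragraph{Behavioral Cloning (BC)}
Fix any target policy $\pi_*$ and any representation $\phi:S\to Z$. Draw $s\sim\dstar$ and $a_*\sim\pi_*(s)$, and put $z=\phi(s)$. Write $\dstar_Z$ for the law of $z$, and $\pi_{*,Z}(z)$ for the conditional law of $a_*$ given $z$. A latent policy $\pi_Z:Z\to\Delta(A)$ has BC loss $\jbc(\pi_Z):=\E[-\log\pi_Z(a_*|z)]$ and excess loss
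\[
\ebc:=\E_{z\sim\dstar_Z}\big[\dkl(\pi_{*,Z}(z)\|\pi_Z(z))\big]=\jbc(\pi_Z)-\jbc(\pi_{*,Z}).
\]
The subtracted term does not depend on $\pi_Z$.

\paragraph{Offline Data}
Offline states are drawn from a distribution $\doff$ with $\dstar\ll\doff$, and offline actions $b$ are uniform on $A$. We write $\E_{\mathrm{off}}$ for the expectation over such pairs $(s,b)$, and $\|h\|_{\mathrm{off}}:=\E_{\mathrm{off}}[h^2]^{1/2}$. If $w$ is the density of $\dstar$ with respect to $\doff$, the distribution shift is
\[
\chi^2:=\dchi(\dstar\|\doff)=\E_{s\sim\doff}[w(s)^2]-1.
\]

\paragraph{Learning Goal}
We wish to bound $\Diff(\pi_Z,\pi_*):=|\jperf(\pi_Z\circ\phi)-\jperf(\pi_*)|$, where both policies act in the true MDP. The following identity expresses this as a comparison of two actions at one state.

\begin{lemma}[Kakade and Langford~\cite{kakade2002}]\label{lem:pdl}
For any policy $\pi$, if $s\sim\dstar$, $a_*\sim\pi_*(s)$ and $a\sim\pi(s)$, then
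\[
(1-\gamma)\big(\jperf(\pi_*)-\jperf(\pi)\big)=\E\big[Q^\pi(s,a_*)-Q^\pi(s,a)\big].
\]
\end{lemma}
\noindent\emph{Appendix~\ref{app:lemma} recalls the proof.}

\section{Performance Bounds from One Bellman Backup}

Let $\Rew_Z:Z\times A\to[-\Rmax,\Rmax]$ and $\Tr_Z:Z\times A\to\Delta(S)$ be any models of the rewards and transitions. As in~\cite{nachum2021}, their offline errors and the resulting representation error are
\begin{gather*}
\jr^2:=\E_{\mathrm{off}}\big[(\Rew(s,b)-\Rew_Z(\phi(s),b))^2\big],\qquad
\jt^2:=\tfrac12\,\E_{\mathrm{off}}\big[\dkl(\Tr(s,b)\|\Tr_Z(\phi(s),b))\big],\\
\ert:=\frac{|A|}{1-\gamma}\,\jr+\frac{2\gamma|A|\Rmax}{(1-\gamma)^2}\,\jt .
\end{gather*}
Our bounds use the constants
\[
\kappa:=\sqrt{\frac{2(1+\chi^2)}{|A|}},\qquad C:=\frac{2\Rmax}{(1-\gamma)^2}.
\]
Theorems~\ref{thm:main}--\ref{thm:sample} have the same numbers as their counterparts in~\cite{nachum2021}.

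\subsection{General Policies}

We begin with the main theorem.

\begin{theorem}\label{thm:main}
For every target $\pi_*$, representation $\phi$, models $\Rew_Z,\Tr_Z$ and latent policy $\pi_Z$,
\begin{equation}\label{eq:main}
\Diff(\pi_Z,\pi_*)\le\kappa\,\ert+C\sqrt{\ebc/2}.
\end{equation}
In particular, the bound of Nachum and Yang holds:
\begin{equation}\label{eq:original}
\Diff(\pi_Z,\pi_*)\le\big(1+\dchi(\dstar\|\doff)^{1/2}\big)\,\ert+C\sqrt{\ebc/2}.
\end{equation}
\end{theorem}
\noindent\emph{The proof is in Appendix~\ref{app:main}.}

\medskip
The proof rests on the function
\[
Q_Z(z,b):=\Rew_Z(z,b)+\gamma\,\E_{s'\sim\Tr_Z(z,b)}[V^\pi(s')],\qquad \pi=\pi_Z\circ\phi .
\]
This is the return from taking one step in the learned model and then following the learner in the true MDP. It differs from $Q^\pi$ only in that first step, so the offline errors control the difference directly. It is bounded and sees the state only through $z$, so the BC loss controls the difference between its averages under the two policies. These two facts give the two terms of~\eqref{eq:main}.

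\begin{remark}[The constant]
Since $\ert$ contains a factor $|A|$, the offline term of~\eqref{eq:main} grows as $\sqrt{|A|}$. For each $|A|\ge2$ and each $\gamma$, the bound becomes false if $\kappa$ is replaced by $c\kappa$ with a constant $c<1$ (Appendix~\ref{app:sharp}).
\end{remark}

\begin{remark}[Action-independent rewards]
If $\Rew(s,b)$ does not depend on $b$, it cancels from $Q^\pi(s,a_*)-Q^\pi(s,a)$. The same proof, with the immediate rewards deleted from $Q^\pi$ and $Q_Z$, then gives the theorem without the $\jr$ term. This recovers the refinement noted in~\cite{nachum2021}.
\end{remark}

\subsection{Log-linear Policies}

When the models are linear in $z$, so is $Q_Z$. The learner then only has to match first moments, and the mismatch in these moments is the gradient of the log-linear BC loss.

\begin{theorem}\label{thm:linear}
Let $Z\subset\R^d$, with $\E_{\dstar}\|\phi(s)\|_1<\infty$. Suppose that $\Rew_Z(z,b)=r(b)^\top z$ and $\Tr_Z(s'|z,b)=\psi(s',b)^\top z$, and let
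\[
\|r\|_\infty:=\max_{b,i}|r_i(b)|,\qquad \|\psi\|_{1,\infty}:=\max_{b,i}\sum_{s'}|\psi_i(s',b)|<\infty .
\]
Then every policy $\pi_\theta(z)=\mathrm{softmax}(\theta^\top z)$ with $\theta\in\R^{d\times|A|}$ satisfies
\[
\Diff(\pi_\theta,\pi_*)\le\kappa\,\ert+\Big(\frac{\|r\|_\infty}{1-\gamma}+\frac{\gamma\Rmax\|\psi\|_{1,\infty}}{(1-\gamma)^2}\Big)\big\|\nabla_\theta\jbc(\pi_\theta)\big\|_1 ,
\]
where the last norm is entrywise. If $\Tr_Z$ is given by a density, sums over $s'$ are read as integrals.
\end{theorem}
\noindent\emph{The proof is in Appendix~\ref{app:linear}.}

\begin{remark}[The norm of $\psi$]
Theorem~3 of~\cite{nachum2021} is stated with $\|\psi\|_\infty$, which Lemma~8 there defines as the largest absolute entry of $\psi$. With that definition the bound can fail, so the sum over $s'$ is needed (Appendix~\ref{app:norm}). This does not affect their main theorem.
\end{remark}

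\subsection{Sample Efficiency}

Suppose now that $Z$ is finite. Fix $\phi$ and the models, for instance by conditioning on the offline data. Given $N$ independent demonstrations distributed as $(s,a_*)$, tabular BC returns the empirical conditional law $\pi_{N,Z}$ of the action given $z$, with an arbitrary choice at unobserved $z$.

\begin{theorem}\label{thm:sample}
In expectation over the demonstrations,\footnote{The statement of Theorem~4 in~\cite{nachum2021} has the arguments of $\dchi$ in the opposite order. Its proof uses the order adopted here.}
\[
\E\big[\Diff(\pi_{N,Z},\pi_*)\big]\le\kappa\,\ert+C\sqrt{|Z||A|/N}.
\]
\end{theorem}
\noindent\emph{The proof is in Appendix~\ref{app:sample}.}

\subsection{Comparison to the Original Proof}

The two proofs start from equivalent identities, since Lemma~\ref{lem:pdl} is the value-function form of the resolvent identity in~\cite{nachum2021}. The original proof takes norms at once. This leaves a scalar reward discrepancy and an $\ell_1$ distance between next-state distributions, and each must be carried through the later steps. We keep $V^\pi$ in the expression, so there is only one scalar function to follow. Table~\ref{tab:compare} shows what becomes of each lemma.

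\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lp{0.45\textwidth}p{0.35\textwidth}@{}}
\toprule
In~\cite{nachum2021} & Original step & This proof\\
\midrule
Lemma 5 & Resolvent identity and operator norm bounds & A telescoping sum\\
Lemma 6 & Two inequalities that introduce the models & Add and subtract $Q_Z$\\
Lemma 7 & Two inequalities that marginalize onto $Z$ & Not needed, as $Q_Z$ is defined on $Z\times A$\\
Lemma 10 & An intermediate on-policy theorem & Pinsker's inequality on $Z\times A$\\
Lemma 9 & A centered change of measure, used twice & Cauchy--Schwarz, used once\\
\bottomrule
\end{tabular}
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

The function $Q_Z$ also shows why the model predicts the raw next state, a distinction from bisimulation that~\cite{nachum2021} emphasizes. We need the model to predict $V^\pi(s')$. This need not be a function of $\phi(s')$, even though the policy $\pi$ is.

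\section{Conclusion}

We have proved the representation learning bound of Nachum and Yang by inserting one Bellman backup into the performance difference lemma. The proof gives a smaller offline term, and it treats general, log-linear and tabular policies alike until its last step. It would be interesting to shorten the analysis of action representations~\cite{yang2022} in the same way.

\paragraph{Limitations}
Our bounds keep the coverage assumption and the $(1-\gamma)^{-2}$ horizon dependence of the originals. They are stated in terms of the population errors $\jr$ and $\jt$, and they do not say how much offline data is needed to make those errors small.

\appendix

\section{Proofs}

\subsection{Standard Facts}\label{app:lemma}

We use Pinsker's inequality~\cite[Lemma~2.5]{tsybakov2009} in the following form: for probability measures $p,q$ and a bounded function $f$,
\begin{equation}\label{eq:pinsker}
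|\E_pf-\E_qf|\le\|f\|_\infty\sqrt{2\dkl(p\|q)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pdl}]
We have $\E[Q^\pi(s,a)\mid s]=V^\pi(s)$. By the definitions of $\dstar$ and $Q^\pi$, the right-hand side of the lemma is therefore $1-\gamma$ times
\[
\sum_{t\ge0}\gamma^t\,\E_{\pi_*}\big[\Rew(s_t,a_t)+\gamma V^\pi(s_{t+1})-V^\pi(s_t)\big].
\]
Since $V^\pi$ is bounded, this telescopes to $\jperf(\pi_*)-\E_{s_0\sim\mu}[V^\pi(s_0)]=\jperf(\pi_*)-\jperf(\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\pi=\pi_Z\circ\phi$, and define
\[
Q_Z(z,b):=\Rew_Z(z,b)+\gamma\,\E_{s'\sim\Tr_Z(z,b)}[V^\pi(s')],\qquad e(s,b):=Q^\pi(s,b)-Q_Z(\phi(s),b).
\]
Draw $s,a_*,a$ as in Lemma~\ref{lem:pdl} and put $z=\phi(s)$. The lemma reads
\begin{equation}\label{eq:split}
(1-\gamma)\big(\jperf(\pi_*)-\jperf(\pi)\big)
=\underbrace{\E[e(s,a_*)-e(s,a)]}_{M}+\underbrace{\E[Q_Z(z,a_*)-Q_Z(z,a)]}_{L}.
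\end{equation}

\paragraph{The model term.}
By~\eqref{eq:pinsker} with $f=V^\pi$,
\[
|e(s,b)|\le|\Rew(s,b)-\Rew_Z(\phi(s),b)|+\gamma\Vmax\sqrt{2\dkl(\Tr(s,b)\|\Tr_Z(\phi(s),b))},
\]
so the triangle inequality gives $\|e\|_{\mathrm{off}}\le\jr+2\gamma\Vmax\jt=(1-\gamma)\ert/|A|$. Also $(e(s,a_*)-e(s,a))^2\le2\sum_be(s,b)^2$: the left side vanishes if $a_*=a$, and otherwise we use $(x-y)^2\le2x^2+2y^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:model}
|M|\le\E_{s\sim\doff}\Big[w(s)\sqrt{2\textstyle\sum_be(s,b)^2}\Big]\le\sqrt{1+\chi^2}\,\sqrt{2|A|}\,\|e\|_{\mathrm{off}}\le(1-\gamma)\,\kappa\,\ert .
\end{equation}

\paragraph{The latent term.}
The pairs $(z,a_*)$ and $(z,a)$ share their first coordinate, and their actions have conditional laws $\pi_{*,Z}(z)$ and $\pi_Z(z)$. The KL divergence between their laws is therefore $\ebc$. Since $|Q_Z|\le\Rmax+\gamma\Vmax=\Vmax$, applying~\eqref{eq:pinsker} with $f=Q_Z$ gives
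\begin{equation}\label{eq:latent}
|L|\le\Vmax\sqrt{2\ebc}=(1-\gamma)\,C\sqrt{\ebc/2}.
\end{equation}

Substituting~\eqref{eq:model} and~\eqref{eq:latent} into~\eqref{eq:split} proves~\eqref{eq:main}. If $|A|\ge2$, then $\kappa\le\sqrt{1+\chi^2}\le1+\sqrt{\chi^2}$, which gives~\eqref{eq:original}. If $|A|=1$, there is only one policy and the left side of~\eqref{eq:original} is zero. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

By~\eqref{eq:split} and~\eqref{eq:model} with $\pi_Z=\pi_\theta$, it remains to bound $|L|/(1-\gamma)$. We have $Q_Z(z,b)=u_b^\top z$, where
\[
u_b:=r(b)+\gamma\sum_{s'}\psi(s',b)V^\pi(s'),\qquad \|u_b\|_\infty\le\|r\|_\infty+\gamma\Vmax\|\psi\|_{1,\infty}.
\]
Since $z$ is integrable, we may differentiate $\jbc(\pi_\theta)=\E[\log\sum_b\exp(\theta_b^\top z)-\theta_{a_*}^\top z]$ under the expectation. This gives
\[
\nabla_{\theta_b}\jbc(\pi_\theta)=\E\big[z\,(\pi_\theta(b|z)-\ind_{a_*=b})\big]=\E\big[z\,(\ind_{a=b}-\ind_{a_*=b})\big].
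\]
Hence $L=-\sum_bu_b^\top\nabla_{\theta_b}\jbc(\pi_\theta)$, and so $|L|\le\max_b\|u_b\|_\infty\cdot\|\nabla_\theta\jbc(\pi_\theta)\|_1$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

Again only $L$ remains, and here we follow the counting argument of~\cite[Lemmas~11 and~12]{nachum2021}. Let $x$ be the law of $(z,a_*)$, let $\hat x$ be its empirical estimate, and let $\hat d$ be the marginal of $\hat x$ on $Z$. Given the demonstrations, $(z,a)$ has law $y(z,b)=\dstar_Z(z)\pi_{N,Z}(b|z)$, while $\hat x(z,b)=\hat d(z)\pi_{N,Z}(b|z)$. Thus $\|\hat x-y\|_1=\|\hat d-\dstar_Z\|_1\le\|\hat x-x\|_1$, and
\[
|L|\le\Vmax\|x-y\|_1\le2\Vmax\|x-\hat x\|_1=(1-\gamma)\,C\,\|x-\hat x\|_1 .
\]
Each $\hat x(z,b)$ has mean $x(z,b)$ and variance at most $x(z,b)/N$. By Cauchy--Schwarz, $\E\|x-\hat x\|_1\le\sum_{z,b}\sqrt{x(z,b)/N}\le\sqrt{|Z||A|/N}$. \qed

\section{Examples}

These examples support two of the remarks. The proofs above do not use them.

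\subsection{Sharpness of the Constant}\label{app:sharp}

Let $S=\{1,2\}\subseteq A$, let $\phi$ be constant, and fix $p\in(0,1)$. The initial state and every next state have law $\mu=(p,1-p)$, and the target plays action $i$ in state $i$. Set $\Rew(1,1)=1$, $\Rew(1,2)=-1$, and all other rewards to zero. Take $\Rew_Z=0$, $\Tr_Z=\mu$, $\pi_Z=\pi_{*,Z}$ and $\doff=(p^3,1-p^3)$.

Then $\ebc=\jt=0$, $\jr^2=2p^3/|A|$, and $1+\chi^2=1/p+(1-p)^2/(1-p^3)\le1/p+1$. Hence
\[
(1-\gamma)\,\Diff(\pi_Z,\pi_*)=2p(1-p),\qquad (1-\gamma)\,\kappa\,\ert\le2p\sqrt{1+p}.
\]
The ratio of the two sides of~\eqref{eq:main} therefore tends to $1$ as $p\to0$.

\subsection{The Entrywise Norm Does Not Suffice}\label{app:norm}

Let $\gamma=0.9$ and $\Rmax=1$, and let $S$ be the disjoint union of two sets $G$ and $B$ with $18$ states each. States in $G$ have reward $1$ and representation $(1,0)$. States in $B$ have reward $0$ and representation $(0,1)$. The initial state is uniform on $G$. The action \textsf{stay} moves to a uniform state of the current set, and the action \textsf{fall} moves to a uniform state of $B$. This MDP is exactly linear, with
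\[
r(b)=(1,0),\qquad \psi(s',\textsf{stay})=\tfrac1{18}(\ind_{s'\in G},\ind_{s'\in B}),\qquad \psi(s',\textsf{fall})=\tfrac1{18}(\ind_{s'\in B},\ind_{s'\in B}),
\]
so $\ert=0$. Let the target always stay, let $\doff=\dstar$, and choose $\theta$ so that $\pi_\theta$ falls with probability $0.1$ on $G$. Then $\|\nabla_\theta\jbc(\pi_\theta)\|_1=0.2$, and
\[
\Diff(\pi_\theta,\pi_*)=10-\frac1{1-0.81}=\frac{90}{19}>4 .
\]
With the largest entry $1/18$ in place of $\|\psi\|_{1,\infty}=1$, the bound of Theorem~\ref{thm:linear} would be $0.2\cdot(10+90/18)=3$.

\end{document}
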